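# Stable traps and a quartic lower bound for the Baum-Welch reaction network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh, Wiuf, Behera and Gopalkrishnan designed a reaction network that learns Hidden Markov Models (HMMs) with futile cycles arranged in stars. They asked how this topology affects convergence and spurious equilibria. We study the question for $n$ hidden states and $n$ symbols, keeping their species and catalysts. On a long sample from any positive HMM with invertible transition and emission matrices, their network almost surely has a spurious equilibrium that is stable for all permissible rate constants. There it reports that the symbols are nearly independent. For $n\ge3$, lexicographically ordered rings fail in the same way. We then prove an exact lower bound for topologies that are the same at every position. On an explicit input, the whole state can converge exponentially from a positive state to a maximum likelihood state if and only if four of the six graphs in the topology are complete. This takes $\binom{n^2}{2}$ futile cycles per position for the pair posteriors, where the original network has $n^2-1$.

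## 1 Introduction

A molecular system that learns in a single pot has no supervisor to restart it. If its concentrations settle at a wrong answer, that answer is the output. Its designer therefore needs to know which equilibria are stable, and what it costs to remove the wrong ones.

The Chemical Baum-Welch Algorithm of Singh et al. [1] stores each probability vector in a block of interconverting species. Within a block, each species is joined to a central one by a catalyzed futile cycle, called a petal. The resulting star is called a flower. Positive equilibria are Baum-Welch fixed points, and the E and M steps converge exponentially when run separately.

One simulation in [1] stops at a wrong boundary point. The authors expect this not to happen on long samples from positive HMMs. In their Remark 3 they note that other connected graphs could replace the flower, suggest that a ring is more resilient, and ask how topology affects spurious equilibria and convergence.

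We show that **connectivity is far from sufficient**. Throughout, there are $n$ hidden states and $n$ symbols, and the same graphs are used at every position. Our contributions are as follows.

1. Proposition 1 gives a stability criterion for a family of boundary equilibria. It does not involve the rate constants.
2. Theorem 1 constructs stable spurious equilibria on long samples from every positive HMM with invertible matrices, for the flower and the lexicographic ring. For an open set of such HMMs, it also covers complete topologies with just $n^2-1$ petals per position removed.
3. Theorem 2 shows, on an explicit input, that one missing petal in any of four graphs rules out exponential convergence to a maximum likelihood state from every positive state. If the forward and posterior blocks use the same graph, then on some input it rules out convergence at any speed.
4. Theorem 3 shows that this bound is attained. It also shows that the complete topology has no spurious equilibrium of positive likelihood.

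## 2 Hidden Markov Models and the Baum-Welch Algorithm

Let $H=V=\{1,\dots,n\}$, with $n\ge2$, be the hidden states and the symbols. Fix a positive initial distribution $\pi$. The parameters to be learned are a transition matrix $\theta$ and an emission matrix $\psi$.

For an input $v\in V^L$, put $e_l=(v_l,v_{l+1})$, and let $N_w$ count the occurrences of $w$. We write $\mathbf 1_i$ for the point mass at $i$ and $\|\cdot\|$ for the maximum norm.

Parameters of positive likelihood determine an **exact state** $(\alpha,\beta,\gamma,\xi,\theta,\psi)$. Here $\alpha_l$ and $\beta_l$ are the normalized forward and backward vectors. The vector $\gamma_l$ is the posterior law of the hidden state at position $l$, and $\xi_l$ is the posterior law of the pair at positions $l,l+1$.

A **Baum-Welch step** replaces each row of $\theta$ and $\psi$ by the normalized posterior expected counts. A row with no counts is left unchanged. The step strictly increases the likelihood unless it fixes the parameters [2], so global maximizers are fixed points. A **maximum likelihood state** is the exact state of a global maximizer.

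## 3 Baum-Welch Reaction Networks

### 3.1 Topologies

Each block $x$ of species has a **target** $T$, which is determined by its catalysts.

| Block | Index | Target |
|---|---|---|
| $\alpha_1$ | $h$ | $\pi_h\psi_{hv_1}$ |
| $\alpha_l$, $l>1$ | $h$ | $\sum_g\alpha_{l-1,g}\theta_{gh}\psi_{hv_l}$ |
| $\beta_l$, $l<L$ | $h$ | $\sum_g\theta_{hg}\psi_{gv_{l+1}}\beta_{l+1,g}$ |
| $\gamma_l$ | $h$ | $\alpha_{lh}\beta_{lh}$ |
| $\xi_l$, $l<L$ | $(g,h)$ | $\alpha_{lg}\theta_{gh}\psi_{hv_{l+1}}\beta_{l+1,h}$ |
| $\theta_g$ | $h$ | $\frac1{L-1}\sum_l\xi_{lgh}$ |
| $\psi_h$ | $w$ | $\frac1L\sum_{l:v_l=w}\gamma_{lh}$ |

The vector $\beta_L$ is constant and uniform.

A **topology** consists of six connected graphs $G_\alpha,G_\beta,G_\gamma,G_\xi,G_\theta,G_\psi$ on the corresponding index sets. Their edges are the **petals**. Mass-action kinetics in a block is

$$\dot x_i=\sum_{j\sim i}k_{ij}(x_jT_i-x_iT_j),\qquad k_{ij}=k_{ji}>0.\tag{1}$$

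Every petal of every block may have its own rate constant. These are the permissible rates of [1], and all rates below are of this form. The full state is denoted by $z$.

The **flower** of [1] uses stars with centers $h^*$, $v^*$ and $(h^*,h^*)$. The **lexicographic ring** uses the cycle $1,\dots,n$ on $H$ and $V$, and the cycle through $H^2$ in lexicographic order.

*Remark 1.* Block totals are conserved, and we set them to $1$ so that all positions have equal weight. The factors $1/(L-1)$ and $1/L$ in the table only rescale the M step rate constants of [1]. The target of $\xi_l$ is the one used in the appendix of [1].

### 3.2 Literal states

Choose probability vectors $\xi_l$ whose average $Q=\frac1{L-1}\sum_l\xi_l$ is positive. Let $\theta$ be $Q$ with its rows normalized, and set

$$\psi=I,\qquad \alpha_l=\gamma_l=\mathbf 1_{v_l},\qquad \beta_{lh}\propto\theta_{hv_{l+1}}\quad(l<L).$$

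We call this a **literal state**, since it reads each symbol as the hidden state. The correct value of $\xi_l$ would be $\mathbf 1_{e_l}$, but we allow other values.

Suppose that every symbol occurs in $v$. Put $a_{lh}=\theta_{v_{l-1}h}$ and $b_{lh}=\theta_{hv_{l+1}}$, with $a_{1h}=\pi_h$ and $b_{Lh}=1$. For $h\ne w$, define the **gain**

$$\Lambda_{hw}=\frac1{N_h}\sum_{l:v_l=w}\frac{a_{lh}b_{lh}}{a_{lw}b_{lw}}.$$

This is the factor by which a Baum-Welch step multiplies an infinitesimal $\psi_{hw}$.

**Definition 1 (Shelter).** Suppose $G_\alpha=G_\gamma=G_\psi=G$. A pair $(a,b)$ **shelters** $f\in H^2$ if every $G_\xi$-neighbor $(g,h)$ of $f$ has $g\sim a$ or $h\sim b$ in $G$.

Mass leaves a species only when one of its neighbors has a positive target. Near a literal state with gains below $1$, the targets around a sheltered species die out, and its mass is stranded.

**Proposition 1.** *Let $G_\alpha=G_\gamma=G_\psi=G$. Let $z^\circ$ be a literal state with all gains below $1$, in which each $\xi_l^\circ$ is supported on pairs sheltered by $e_l$. Then $z^\circ$ is an equilibrium. For rates in $[1/K,K]$ there are $C,\delta_0>0$ such that*

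$$\|z(0)-z^\circ\|\le\delta_0\quad\Longrightarrow\quad\|z(t)-z^\circ\|\le C\|z(0)-z^\circ\|\quad\text{for all }t\ge0.$$

*The constants depend only on $n$, $K$, and a positive lower bound $c$ for the numbers $Q_{gh}$, $\pi_h$, $N_h/L$ and $1-\Lambda_{hw}$. If the topology is the flower, or if $G$ is complete, these trajectories converge.*

The proof is in Appendix A.1.

## 4 Analysis and Examples

A **source** is an HMM on $H,V$ whose transition and emission matrices are positive and invertible. Let $P$ be its stationary law of two consecutive symbols, and let $p$ be the marginal law. Let $\mathcal I$ be the mutual information of these two symbols. The matrix $P$ is a product of invertible matrices, so $P\neq p\otimes p$ and $\mathcal I>0$.

The first theorem says that the network can stably lose almost all of this information.

**Theorem 1.** *Fix a source and $\varepsilon>0$, and assume one of the following.*

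- *(a) The topology is the flower.*
- *(b) The topology is the lexicographic ring, and $n\ge3$.*
- *(c) $G_\alpha,G_\gamma,G_\psi$ are complete, and the maximum degree $\Delta$ of $G_\xi$ satisfies $2\Delta\max P<1$.*
- *(d) $G_\alpha,G_\gamma,G_\psi$ are complete, the complement of $G_\xi$ is connected, and $\|P-p\otimes p\|_1<2\min P$.*

*Almost surely, for all large $L$, the network on the first $L$ symbols has an equilibrium $z^\circ$ that is Lyapunov stable for every choice of rates.*

*Moreover, for each $K$ there is $\delta>0$, independent of $L$ and of the sample, with the following property. If the rates lie in $[1/K,K]$ and $\|z(0)-z^\circ\|\le\delta$, then at every time $t\ge0$:*

1. *$|\theta_{gh}(t)-p_h|\le\varepsilon$ for all $g,h$;*
2. *one Baum-Welch step from $(\theta(t),\psi(t))$ gives a matrix $\theta^+$ with $|\theta^+_{gh}-P(g,h)/p_g|\le\varepsilon$ for all $g,h$;*
3. *the log-likelihood is at least $(\mathcal I-\varepsilon)L$ below its maximum.*

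*In cases (a), (c) and (d), these trajectories converge.*

The proof is in Appendix A.2.

For small $\varepsilon$, conclusions 1 and 2 keep the output away from every Baum-Welch fixed point. A positive fixed point nevertheless exists, namely $\theta_{gh}=\pi_h$ and $\psi_{hw}=N_w/L$. So the convergence conjecture in the introduction of [1] fails for every source and all rates.

The inequality in (d) holds for an open set of sources, including those with nearly uniform transitions. In that case, deleting a Hamiltonian path from the complete graph on $H^2$ is enough to create a trap.

**Example 1.** Take $n=2$ and a source whose two matrices both have diagonal entries $0.9$. Consider a literal state in which $\theta$ has both diagonal entries equal to $\tau$, and put $\rho=\tau/(1-\tau)$.

Three consecutive symbols agree with probability $0.6084$. The middle one differs from both others with probability $0.0964$. Both gains therefore tend to

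$$0.6084\,\rho^{-2}+0.2952+0.0964\,\rho^2,$$

which is below $1$ for $0.5<\tau\le0.71$. By Appendix A.2, the flower realizes each such $\theta$ with sheltered mass. It thus has a continuum of stable wrong outputs. From any of them, one Baum-Welch step would move $\tau$ to about $0.756$.

We now turn to the lower bound. Choose a word of length $m=n(n-1)+1$ in which each ordered pair of distinct symbols occurs consecutively exactly once. An Euler tour of the complete directed graph provides one. Let $v^R$ be this word with each letter repeated $R$ times. Below, $R$ is sufficiently large in terms of $n$ and $\pi$ alone.

**Theorem 2.** *Suppose that at least one of $G_\alpha,G_\gamma,G_\psi,G_\xi$ is not complete.*

- *(a) On input $v^R$, for all rates, every positive initial state and every maximum likelihood state $\hat z$,*
$$\int_0^\infty\|z(t)-\hat z\|\,dt=\infty.$$
- *(b) If also $G_\alpha=G_\gamma$, there is an input on which, for all rates, no trajectory from a positive state converges to a maximum likelihood state. If $G_\psi$ is complete, or the topology is the flower, then $v^R$ is such an input.*

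The next theorem shows that the bound is exact.

**Theorem 3.** *The following hold for all rates.*

- *(a) If $G_\alpha,G_\gamma,G_\psi,G_\xi$ are complete, every maximum likelihood state of $v^R$ attracts a neighborhood exponentially fast.*
- *(b) If all six graphs are complete, then on any input, every equilibrium of positive likelihood is the exact state of a Baum-Welch fixed point.*

Both proofs are in Appendix A.3.

Theorem 2 concerns the whole state. A single missing petal can also cause a large, stable error in the output parameters.

**Example 2.** Let all graphs be complete, except that $G_\xi$ lacks the petal $\{e,f\}$. If one of these pairs is off the diagonal, call it $e$. On input $v^R$, take $\xi_l=(\mathbf 1_e+\mathbf 1_f)/2$ when $e_l=e$, and $\xi_l=\mathbf 1_{e_l}$ otherwise.

The off-diagonal entries of $\theta$ have order $1/R$. By Lemma 4 and Proposition 1, this literal state is stable for all rates. If $e$ is off the diagonal, then $\theta_e$ is asymptotically half its maximum likelihood value. If $e=(a,a)$, the off-diagonal entries of row $a$ are asymptotically twice theirs.

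## 5 Related work

The closest work is [1] and its journal successor [3]. They establish the correspondence of positive fixed points and the separate convergence of the two steps. Example 2 of [1] finds numerically, on a word of length five, a limit with $\psi=I$ and a wrong $\theta$. Our literal states are modeled on that observation. We know of no earlier stability proof for such points, and no earlier lower bound on the topology.

Napp and Adams [4] compile belief propagation into reaction networks. Montes and Sergeant-Perthuis [5] characterize and reduce those networks while preserving the fixed points encoded by positive steady states. Their blocks are also stars, but the center is an additional species, refilled by uncatalyzed reactions. They lie outside the class studied here.

The sets of species that die out in our proofs are siphons, as in Angeli, De Leenheer and Sontag [6]. The gain plays the role of the reproduction number of a compartmental model [7], and Lemma 2 is a standard comparison argument for such systems. The main new step is the construction in Appendix A.2, which makes all gains smaller than $1$ at once and stores the resulting transition matrix in stranded mass.

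## 6 Discussion

All connected topologies have the same positive equilibria, but they behave differently at the boundary. There a vanishing catalyst can cut a block into pieces. Positivity of the source does not prevent this, because the stranded mass can sustain a wrong model under which the catalyst keeps vanishing.

Several questions remain. We have treated only $|V|=|H|$. We have not estimated how often a given random initialization enters a trap. Theorem 3 does not assert global convergence for the complete topology. We do not know whether Theorem 2(b) needs $G_\alpha=G_\gamma$.

The lower bound applies to rewiring the scheme of [1]. A design that seeks exponential convergence with $O(n^2)$ futile cycles per position must leave this class, for instance by adding species or changing catalysts.

## Appendix A

### A.1 Stability of literal states

In this subsection the rates lie in $[1/K,K]$. Positive constants $C,\lambda$ depend only on $n,K,c$ and may change from line to line. We start with three lemmas.

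**Lemma 1.** *Let $S$ be a set of indices in a block, with total mass $x(S)$. Let $\partial S$ be the set of its neighbors outside $S$. Then*

$$x(S)(t)\ge x(S)(0)\exp\Big(-K\int_0^t\sum_{j\in\partial S}T_j\Big).$$

*Proof.* Sum (1) over $S$. The internal fluxes cancel, and dropping the inflow gives $\frac{d}{dt}x(S)\ge-Kx(S)\sum_{j\in\partial S}T_j$. ∎

In particular, positive states stay positive. For $h\neq w$, the **cluster** $(h,w)$ consists of $\psi_{hw}$ together with all $\alpha_{lh}$ and $\gamma_{lh}$ such that $v_l=w$.

**Lemma 2.** *Let $z^\circ$ be a literal state with gains below $1$, and let $c$ be as in Proposition 1. Suppose $h,w$ are adjacent in each of $G_\alpha,G_\gamma,G_\psi$. There is $r>0$, depending only on $n,K,c$, such that as long as the trajectory stays within $r$ of $z^\circ$, every species of the cluster $(h,w)$ is at most $Ce^{-\lambda t}\|z(0)-z^\circ\|$.*

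*Proof.* Let $v_l=w$. In the block $\alpha_l$, every concentration other than $\alpha_{lw}$ is at most $r$. Hence $\sum_{j\sim h}k_{hj}\alpha_{lj}\le(1+Cr)k_{hw}$. The same reasoning applies to $\gamma_l$ and $\psi_h$. Keeping only the outflow along the petal $\{h,w\}$, we obtain

$$\begin{aligned}
\dot\alpha_{lh}&\le k\big[(1+Cr)\,a_{lh}\psi_{hw}-(1-Cr)\,a_{lw}\alpha_{lh}\big],\\
\dot\gamma_{lh}&\le k\big[(1+Cr)\,\beta^\circ_{lh}\alpha_{lh}-(1-Cr)\,\beta^\circ_{lw}\gamma_{lh}\big],\\
\dot\psi_{hw}&\le \frac kL\Big[(1+Cr)\sum_{l:v_l=w}\gamma_{lh}-(1-Cr)\,N_h\psi_{hw}\Big].
\end{aligned}$$

In each line $k$ is the rate of that petal, and $a,b$ are evaluated at $z^\circ$.

Put $\kappa=(1-c)^{-1/3}>1$. Give $\psi_{hw}$, $\alpha_{lh}$ and $\gamma_{lh}$ the respective weights

$$1,\qquad \kappa\,\frac{a_{lh}}{a_{lw}},\qquad \kappa^2\,\frac{a_{lh}b_{lh}}{a_{lw}b_{lw}}.$$

All weights lie in $[1/C,C]$. Let $M(t)$ be the largest ratio of concentration to weight in the cluster.

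We have $\beta^\circ_{lh}/\beta^\circ_{lw}=b_{lh}/b_{lw}$ and $\kappa^2\Lambda_{hw}\le1/\kappa$. So any species $y$ that attains $M$ satisfies

$$\dot y\le kd\,\big[(1+Cr)/\kappa-(1-Cr)\big]\,y,$$

where $d$ is one of $a_{lw}$, $\beta^\circ_{lw}$, $N_h/L$. In each case $d\ge c/n$. For small $r$, the upper right derivative of $M$ is therefore at most $-\lambda M$. ∎

**Lemma 3.** *Suppose a block has target $T(t)=\mu(t)(x^\circ+u(t))$, where $\mu(t)\ge c$ and $x^\circ$ is a probability vector with entries at least $c$. Then*

$$\|x(t)-x^\circ\|\le C\Big(\|x(0)-x^\circ\|+\sup_{s\le t}\|u(s)\|\Big).$$

*If $u\to0$, then $x\to x^\circ$. The convergence is exponential if that of $u$ is.*

*Proof.* Put $\rho_i=x_i/x_i^\circ$ and $W^2=\sum_ix_i^\circ(\rho_i-1)^2$. By (1),

$$\frac{d}{dt}W^2\le\mu\Big(-2\sum_{\text{petals }\{i,j\}}k_{ij}x_i^\circ x_j^\circ(\rho_i-\rho_j)^2+C\|u\|W\Big).$$

The graph is connected and $\sum_i x_i^\circ\rho_i=1$, so the sum over petals is at least $\lambda W^2$. Thus $\dot W\le\mu(-\lambda W+C\|u\|)$ whenever $W>0$. All claims follow by scalar comparison. ∎

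**Proof of Proposition 1.** At $z^\circ$, every block other than the $\xi_l$ is proportional to its target. The target of $\xi_l$ is supported on $e_l$. A pair sheltered by $e_l$ is not adjacent to $e_l$, since $G$ has no loops. So all fluxes vanish, and $z^\circ$ is an equilibrium.

Put $\delta=\|z(0)-z^\circ\|$. Consider the trajectory up to the first time that its distance from $z^\circ$ reaches $r$, where $r\le c/(2n)$ is as in Lemma 2. All clusters $(h,w)$ with $h\sim w$ are bounded by $C\delta e^{-\lambda t}$. By the table, the same bound holds for the targets of

- the neighbors of $v_l$ in the blocks $\alpha_l$ and $\gamma_l$;
- the neighbors of $h$ in the block $\psi_h$;
- the neighbors, in the block $\xi_l$, of any pair sheltered by $e_l$.

Apply Lemma 1 to each single species in the support of $z^\circ$ in these blocks. Each stays above its value at $z^\circ$ minus $C\delta$. Since block totals equal $1$, all of $\alpha,\gamma,\psi,\xi$ stay within $C\delta$ of their values at $z^\circ$. Lemma 3 then gives the same bound for $\theta$.

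With $w=v_{l+1}$, the target of $\beta_{lh}$ is now $\beta_{l+1,w}\theta^\circ_{hw}+O(\delta)$. The factor $\beta_{l+1,w}$ is at least $c/(2n)$ and does not depend on $h$. It can be absorbed into $\mu$ in Lemma 3, so errors do not accumulate along the sequence.

Hence $\|z(t)-z^\circ\|\le C\delta$. If $C\delta_0<r$, the distance never reaches $r$, and the bound holds for all time.

It remains to prove convergence. Call $v_l$ the main index of $\alpha_l$ and $\gamma_l$, call $h$ that of $\psi_h$, and call $e_l$ that of $\xi_l$. Its target is bounded below. For the flower, and for complete $G$, each neighbor $i$ of the main index has an exponentially decaying target. Therefore $\dot x_i\le Ce^{-\lambda t}-\lambda x_i$, and $x_i$ also decays exponentially.

In the flower, every petal has such a neighbor as an endpoint. For complete $G$, each remaining petal has two exponentially decaying targets. In both cases all fluxes in these blocks are integrable, so $\alpha,\gamma,\psi,\xi$ converge. Lemma 3 gives convergence of $\theta$, and then of $\beta_{L-1},\dots,\beta_1$ in turn. ∎

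### A.2 Constructing traps

**Proof of Theorem 1.** For the flower, rename the symbols so that $v^*=h^*$, and write $*$ for both. In all four cases we then have $G_\alpha=G_\gamma=G_\psi$.

By the ergodic theorem, the empirical frequencies of symbols, pairs and triples converge almost surely to their stationary values. Write $\hat P$ for the empirical law of the pairs $e_l$.

*Step 1: a transition matrix with all gains below one.* Put $r_{ab}=P(a,b)/(p_ap_b)$, and define

$$u_h=\big((\sqrt{p_a}\,r_{ah})_a,\ (\sqrt{p_b}\,r_{hb})_b\big)\in\mathbb R^{2n}.$$

These vectors are distinct, because no two rows of $P$ are proportional. Let $|\cdot|$ be the Euclidean norm. Put $d_h=D-|u_h|^2/2$, with $D$ chosen so that $\sum_hp_hd_h=0$. For small $s>0$, the matrix

$$\theta^s_{ab}=p_b\big(1+s(r_{ab}-1+d_b)\big)$$

is positive and stochastic. As $L\to\infty$, its gains tend to

$$F_{hw}(s)=\frac1{p_h}\sum_{a,b}P_3(a,w,b)\,\frac{\theta^s_{ah}\theta^s_{hb}}{\theta^s_{aw}\theta^s_{wb}},$$

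where $P_3$ is the stationary law of triples. We have $F_{hw}(0)=1$, and

$$\begin{aligned}
F_{hw}'(0)&=\sum_{a,b}\frac{P_3(a,w,b)}{p_w}\big(r_{ah}-r_{aw}+r_{hb}-r_{wb}+d_h-d_w\big)\\
&=\langle u_w,u_h-u_w\rangle+d_h-d_w\\
&=-\tfrac12|u_h-u_w|^2<0.
\end{aligned}$$

So for each sufficiently small fixed $s$, and all large $L$, the gains are bounded by a constant smaller than $1$.

*Step 2: storing the matrix in sheltered mass.* We need vectors $\xi_l$, supported on pairs sheltered by $e_l$, whose average $Q$ is positive and has rows proportional to those of $\theta^s$. Throughout, $s$ is small and $L$ is then large.

(a) The center $(*,*)$ shelters itself, and every leaf shelters every leaf. Since $P(*,*)<p_*$, the number $\mu_*=\hat P(*,*)/\theta^s_{**}$ is bounded away from $0$ and $1$. Put $\mu_g=(1-\mu_*)/(n-1)$ for $g\neq *$, and $Q_{gh}=\mu_g\theta^s_{gh}$. Then $Q_{**}=\hat P(*,*)$.

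Take $\xi_l=\mathbf 1_{(*,*)}$ when $e_l=(*,*)$. Otherwise let $\xi_l$ be $Q$ conditioned on the leaves. The average of these vectors is $Q$.

(b) Read indices modulo $n$, and call the second coordinate of a pair its column. Definition 1 gives the following facts.

- $(a,b)$ shelters every pair in column $b$.
- $(a,b)$ shelters $(a+1,h)$ whenever $1<h<n$.
- $(a,n-1)$ shelters $(a+1,1)$, and $(a,2)$ shelters $(a+1,n)$.

Draw an arc $b\to h$ between distinct columns if every pair in column $b$ shelters some pair in column $h$. By the last two facts, this directed graph is strongly connected.

Take $Q=\theta^s/n$. The column marginals $q$ of $Q$ and $\hat p$ of $\hat P$ are both close to $p$. There is therefore a flow $\varphi\ge0$ on the arcs that turns $\hat p$ into $q$ and has total size $O(\|q-\hat p\|)$.

At each position with $v_{l+1}=b$, place mass $\varphi_{bh}/\hat p_b$ on a sheltered pair in column $h$. The average $Q'$ of these placements is small, so $Q'<Q$ entrywise. The mass still unplaced at these positions contributes

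$$\hat p_b-\sum_h\varphi_{bh}=q_b-\sum_a\varphi_{ab}$$

to the average. This is the sum of column $b$ of $Q-Q'$. Spread the unplaced mass over column $b$ in proportion to $Q-Q'$, as the first fact allows.

(c) Here $e$ shelters exactly those $f$ that are not adjacent to it, including $e$ itself. Take $Q=\theta^s/n$. We seek a coupling of $\hat P$ and $Q$ supported on such pairs $(e,f)$. We then let $\xi_l$ be the conditional law of $f$ given $e=e_l$.

By the max-flow min-cut theorem, the coupling exists if $\hat P(X)+Q(Y)\le1$ whenever $X$ is nonempty and $Y$ is the set of its common neighbors. This is clear if $Y$ is empty. Otherwise $|X|,|Y|\le\Delta$. Since $\max_b p_b/n\le\max P$, the required inequality follows from $2\Delta\max P<1$.

(d) Take $Q_{gh}=p_g\theta^s_{gh}$, so that $\frac12\|\hat P-Q\|_1<\min\hat P$. Route the excess of $\hat P$ over $Q$ to its deficit along simple paths in the complement of $G_\xi$. The resulting flow $\varphi$ has outflow at most $\frac12\|\hat P-Q\|_1<\hat P(e)$ at each $e$.

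When $e_l=e$, put mass $\varphi_{ef}/\hat P(e)$ on each $f$, and the remaining mass on $e$. The average is $Q$.

*Step 3: consequences.* In every case Proposition 1 applies, with $c$ independent of $L$ and of the sample. This gives stability and the claims about convergence. Given $\eta>0$, choose $s$ and then $\delta$ so small that

$$|\theta_{gh}(t)-p_h|\le\eta,\qquad\|\psi(t)-I\|\le\eta\qquad\text{for all }t.$$

This proves conclusion 1. In the estimates below, the constants depend only on the source and $\pi$.

Suppose a hidden path differs from $v$ at position $l$. Its weight is $O(\eta)$ times that of the path corrected at $l$. So the posterior probability of an error at $l$ is $O(\eta)$. The expected transition frequencies are therefore $\hat P+O(\eta)$, which gives conclusion 2.

At each position after the first, the fitted model predicts the symbol $w$ with probability $p_w+O(\eta)$. Its log-likelihood per symbol is thus at most $\sum_wp_w\log p_w+O(\eta)+o(1)$. The parameters $\theta_{gh}=P(g,h)/p_g$ and $\psi=I$ achieve $\sum_wp_w\log p_w+\mathcal I+o(1)$. This gives conclusion 3. ∎

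### A.3 The number of petals

In this subsection, asymptotic notation refers to $R\to\infty$ with $n$ and $\pi$ fixed. Let $\hat\theta$ be the empirical transition matrix of $v^R$. Its off-diagonal entries lie between $1/(nR)$ and $1/((n-1)R)$.

**Lemma 4.** *On input $v^R$, a literal state whose off-diagonal transition probabilities are $\Theta(1/R)$ has gains $O(1/R)$.*

*Proof.* A position in the interior of a run contributes $O(R^{-2})$ to the sum defining $\Lambda_{hw}$. Each of the $2m$ endpoints of runs contributes $O(1)$. Finally, $N_h\ge R$. ∎

**Lemma 5.** *For large $R$, every global maximizer of the likelihood of $v^R$ equals $(\hat\theta,I)$ after a relabeling of the hidden states.*

*Proof.* Let $(\theta,\psi)$ be a maximizer, with likelihood $\mathcal L$. Comparison with $(\hat\theta,I)$ gives $\mathcal L=\Omega(R^{-(m-1)})$.

Write $\Pr_g(y)$ for the probability of emitting the word $y$ when the first hidden state is $g$. By the Markov property, $\mathcal L\le\prod_y\max_g\Pr_g(y)$ for any family of disjoint segments $y$ of the input.

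*A first estimate.* Each word $ww$ has at least $\lfloor R/2\rfloor$ disjoint occurrences. So some state $g_w$ satisfies $\Pr_{g_w}(ww)\ge1-\epsilon$, where $\epsilon=C\log R/R$. In particular $\psi_{g_ww}\ge1-\epsilon$, so the states $g_w$ are distinct. Relabel them so that $g_w=w$.

The off-diagonal entries of $\psi$ are now at most $\epsilon$. Since $1-\epsilon\le\Pr_w(ww)\le\theta_{ww}+\epsilon$, those of $\theta$ are at most $2\epsilon$.

Next use the $m-1$ segments $aabb$ at the boundaries between runs. Every hidden path other than $aabb$ needs at least two off-diagonal factors from $\theta$ or $\psi$ to emit this word. Hence $\max_g\Pr_g(aabb)\le\theta_{ab}+C\epsilon^2\le C\epsilon$. The lower bound on $\mathcal L$ gives

$$\theta_{ab}+C\epsilon^2=\Omega\big(R^{-(m-1)}\epsilon^{-(m-2)}\big).$$

Consequently $\theta_{ab}=R^{-1+o(1)}$ for all $a\ne b$.

*Removing the emission errors.* Let $\eta\le\epsilon$ be the largest off-diagonal entry of $\psi$. A *stretch* of a hidden path is a maximal interval on which it differs from the input.

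Fix an interval $J$ of length $j$. Let $b$ be the number of run boundaries among the transitions that touch $J$, so that $b\le1+j/R$. Take a path that has $J$ as a stretch, and replace its states on $J$ by the input symbols. This map is at most $n^j$-to-one. All diagonal parameters are at least $1/2$, so the posterior probability that $J$ is a stretch is at most

$$C(4n\eta)^jR^{\,b(1+o(1))}.$$

If $j=1$, the original path also makes an off-diagonal transition to or from a neighboring position in the same run. This supplies a further factor $2\epsilon$. If $j\ge2$, use $\eta^j\le\eta\,\epsilon^{j-1}$. Since $R^{2/R}\le2$ for large $R$, in both cases the probability is at most

$$\eta\,2^{-j}R^{-1+o(1)}\quad\text{if }b=0,\qquad\qquad\eta\,2^{-j}R^{o(1)}\quad\text{if }b\ge1,$$

uniformly in $J$.

There are at most $mR$ intervals of length $j$, and at most $m(j+1)$ of them have $b\ge1$. Summing, the posterior expected number of erroneous positions is at most $\eta R^{o(1)}=o(1)$. In particular, each state has at least $R-o(1)$ expected visits.

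The maximizer is a Baum-Welch fixed point, so $\eta\le\eta R^{-1+o(1)}$. Thus $\eta=0$ and $\psi=I$. The likelihood is now that of an observed Markov chain, whose unique maximizer is $\hat\theta$. ∎

Relabeling the hidden states preserves the completeness of each graph and the equality $G_\alpha=G_\gamma$. We may therefore take any maximum likelihood state $\hat z$ of $v^R$ to be the literal state with $\xi_l=\mathbf 1_{e_l}$. Its gains are below $1$ by Lemma 4.

**Proof of Theorem 2.** (a) Let $\{i,j\}$ be a missing petal. Every symbol and every pair occurs in $v^R$. So some block of the relevant type has both its value and its target supported on $i$ at $\hat z$.

All neighbors of $j$ in this block have target zero at $\hat z$. Along a trajectory, their targets are therefore $O(\|z(t)-\hat z\|)$. If this quantity were integrable, Lemma 1 would bound $x_j$ away from zero. That is a contradiction, since $x_j\le\|z(t)-\hat z\|$.

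(b) First suppose that $G_\psi$ lacks a petal $\{u,w\}$. Take the constant input $u\cdots u$. Since $\pi$ is positive, maximum likelihood requires $\psi_{hu}=1$ for all $h$. But the target of $\psi_h$ is supported on $u$ at all times, so $\psi_{hw}$ never decreases.

Now suppose that $G_\psi$ is complete, and put $G=G_\alpha=G_\gamma$. Take the input $v^R$, and suppose that a positive trajectory converges to $\hat z$. It eventually stays in the neighborhood of Lemma 2. So every cluster $(h,w)$ with $h\sim w$ in $G$ is integrable in time.

If $G$ is not complete, choose $w$ such that the set $S$ of other vertices not adjacent to $w$ is nonempty. Choose $l$ with $v_l=w$. Every $h\in\partial S$ is adjacent to $w$, so its target in the block $\alpha_l$ is integrable. By Lemma 1, $\alpha_l(S)$ does not tend to zero, a contradiction.

If $G$ is complete, then $G_\xi$ lacks a petal $\{e,f\}$. Choose $l$ with $e_l=e$. All targets in the block $\xi_l$ other than that of $e$ are integrable. By Lemma 1, $\xi_{lf}$ does not tend to zero, again a contradiction.

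Finally, consider the flower on input $v^R$. For $n=2$ the graph $G_\psi$ is complete, so let $n\ge3$. After relabeling, choose $w=v^*$ if $v^*\ne h^*$, and any $w\neq h^*$ otherwise. Then $\{h^*,w\}$ is a petal of each of $G_\alpha,G_\gamma,G_\psi$.

Convergence to $\hat z$ would make the cluster $(h^*,w)$ integrable. Lemma 1, applied to $S=H\setminus\{h^*,w\}$ in a block $\alpha_l$ with $v_l=w$, gives the same contradiction. ∎

**Proof of Theorem 3.** (a) Each $e_l$ shelters itself, so Proposition 1 applies to $\hat z$. In the blocks $\alpha,\gamma,\psi,\xi$, every other index is adjacent to the main one. By the last part of the proof of Proposition 1, all these other species decay exponentially. Lemma 3 then gives exponential convergence of $\theta$ and $\beta$ to their values at $\hat z$.

(b) Consider a complete block at equilibrium with $T\neq0$. If $T_i=0$, then (1) forces $x_i=0$. Among the remaining indices, choose $i$ to maximize $x_i/T_i$. Every term in $\dot x_i$ is then nonpositive, so every term vanishes. Hence $x$ is proportional to $T$.

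When the likelihood is positive, the true forward and backward vectors are all nonzero. Induction from the two ends of the sequence shows that $\alpha_l$ and $\beta_l$ are their normalizations. The targets of $\gamma_l$ and $\xi_l$ are then nonzero, so these blocks hold the true posteriors. Finally, each row of $\theta$ and $\psi$ with nonzero expected counts is proportional to those counts. The equilibrium is therefore the exact state of a Baum-Welch fixed point. ∎
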